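# Who Marked It First? A Square-Root Law for Ownership Piracy on Random Tables and Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A pirate who cannot remove the watermark from a stolen model can still add a second one. Adi et al. proposed that the later mark should be distinguishable from the earlier one, and examined this property only experimentally. We determine its price in an information-theoretic model. Keys are issued at random and the pirate is computationally unbounded. The judge sees the disputed model and what the two parties stored, but has no labeled data of his own and no timestamp of the model.

Consider a task with $N$ independent random labels. Suppose that marking spoils at most $m$ labels on average, where $m/N$ is below a small constant, and that the owner stores $r$ bits besides his key. Against every such scheme, a pirate without data wins with probability at least $\exp(-O(1+m(m+r)/N))$, and with probability close to $1/2$ if $m(m+r)=o(N)$. A construction with intersecting trigger sets matches the exponent up to a constant factor, against pirates who keep the error below a small constant and hold a small random fraction of the labels. For data-free pirates, the same law holds for standard Gaussian weights under squared Euclidean distortion.

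## 1 Introduction

Adi, Baum, Cisse, Pinkas and Keshet [1] watermark a classifier by training it to output secret labels on a secret *trigger set*. For security parameter $n$, they use $n$ triggers. Their theorem does not cover *Ownership Piracy*, in which a thief implants his own mark next to the owner's. They suggest that the new mark should be distinguishable from the old one or easily removable, and that the problem is meaningful only if the owner marked during training.

Timestamps on keys do not settle such a dispute. A key is generated independently of the model, so a pirate can register one long before the theft. Nor does the model necessarily help. If marking overwrites the labels of the triggers and two trigger sets are disjoint, then both orders of marking give the same function. The *Multiple Trigger Sets* requirement of [1] asks for precisely this disjointness.

It is natural to hope that a better embedding, or a judge who inspects the weights, would reveal the order at little cost. We show that in two basic settings it does not.

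**Contribution.** Let $N$ be the number of degrees of freedom of the model, $m$ the distortion caused by marking, and $r$ the number of bits that the owner stores about the model. The decisive quantity is
$$\mu=\frac{m(m+r)}{N}.$$

(i) We prove that for every scheme with $m/N$ below a small constant, an unbounded pirate without data wins with probability at least $e^{-O(1+\mu)}$ (Theorem 1). The marking algorithm may train from scratch, and the judge may be white-box and unbounded, but he has no labeled data of his own. The bound holds for random label tables, and for weight vectors that are 1-Lipschitz functions of Gaussian randomness.

(ii) We construct a scheme that limits the pirate to probability $O(e^{-\Omega(\mu)})$, for tables and for standard Gaussian weights (Theorems 2 and 3). It assumes randomly issued keys, a small constant error budget for the pirate, and limited pirate data. It marks a pre-trained model, and for tables its judge is black-box.

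In this model, with failure probability $2^{-n}$ and $N/n$ large, we obtain the following.

| What the owner proves | Record size $r$ | Distortion $m$ |
|---|---|---|
| His mark is present | $0$ | $O(n)$ suffices |
| His mark came first | $O(m)$ | $\Theta(\sqrt{nN})$ is necessary and sufficient |
| His mark came first | $\Theta(N)$ is necessary and sufficient | $\Theta(n)$ |

So with a mark of the size used in [1], the owner must store a constant fraction of the model's size. Marking from scratch does not change any of these orders of magnitude.

**Previous and Concurrent Work.** The deadlock between two watermarks was identified by Craver, Memon, Yeo and Yeung [3], who study resolving it by comparing the parties' originals and attack this with counterfeit originals. Adelsbach and Sadeghi [2] formalize such disputes. Presenting an original is also proposed for neural networks [7], and corresponds to our case $r=N$. Traces left by repeated embedding have been studied experimentally for images and audio [8, 15].

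Li et al. [6] propose an empirical defense that obstructs the second embedding. They also report that fine-tuning, the test used in [1], can favor the pirate's mark. DAWN [12] and MeMark [11] obtain the order from registration, and LineageMark [14] explicitly leaves the order aside. The formal framework of Głuch et al. [5] concerns a single mark. We know of no earlier lower bound on the distortion or storage needed to establish the order, nor of a matching construction.

Our attack builds on several known ideas. Sampling a counterfeit record is an information-theoretic form of the inversion attack of [3]. We plant keys using Talagrand's transport inequality [13]. We find a good step by a pigeonhole argument on mutual information, as in correlation rounding [10]. Our distortion estimate adapts the Hilbert-space argument behind Gao's quantum union bound [4, 9].

## 2 Definitions and Models

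We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $d$ for Hamming distance. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats.

### 2.1 Machine Learning

We use two settings. Each assigns a *loss* to every model.

**Tables.** The input domain is split into $N$ public cells of equal size. The ground truth $f\in\{\pm1\}^N$ gives each cell an independent uniform label. A model is any classifier, and its loss is $N$ times its error on a uniform input. A *table* is a model that is constant on each cell. Training amounts to querying $f$ once per cell.

**Weights.** Unmarked training outputs $X=\Phi_0(G)\in\mathbb R^N$, where $G$ is a standard Gaussian vector of any dimension and $\Phi_0$ is a public 1-Lipschitz map. A model is a vector $M\in\mathbb R^N$, and its loss is $|M-X|^2$. This describes networks that tolerate small mean-square changes to their weights. We do not claim that any particular training procedure has this form.

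### 2.2 Tools

**Fact 1.** *Let $\rho$ be the law of $\Phi(G)$, where $G$ is standard Gaussian and $\Phi$ is $\sqrt2$-Lipschitz. For every law $\nu$ there is a coupling of $U\sim\rho$ and $Y\sim\nu$ with $\mathbb E|U-Y|^2\le4\,\mathrm{KL}(\nu\|\rho)$.*

Talagrand [13] proves this for the standard Gaussian measure $\gamma$, with constant $2$. To deduce Fact 1, write $\nu=g\rho$. The measure $(g\circ\Phi)\gamma$ has divergence $\mathrm{KL}(\nu\|\rho)$ from $\gamma$, and $\Phi$ maps it to $\nu$. Now apply $\Phi$ to Talagrand's coupling.

**Fact 2 (Chernoff bounds).** *Let $B$ be a sum of indicators. If their probabilities, each conditioned on the earlier indicators, always sum to at most $\lambda$, then $\Pr[B>2\lambda]\le e^{-\lambda/3}$. If they are independent and $\mathbb EB\ge\lambda$, then $\Pr[B\le3\lambda/4]\le e^{-\lambda/32}$.*

## 3 Defining Priority

A *priority scheme* consists of three randomized algorithms.

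- $\mathtt{KeyGen}()$ outputs a key $K$ from a finite set, independently of $f$ or $G$.
- $\mathtt{Mark}(K)$ has full access to $f$ or $G$. It outputs a model $\hat M$ and a *record* $V$ from a finite set. We call $C=(K,V)$ a *claim*.
- $\mathtt{Judge}(\tilde M,C_1,C_2)$ names one of the two claimants or abstains.

We call it an $(m,r)$-*scheme* if the expected loss of $\hat M$ is at most $m$ and $H(V\mid K)\le r\ln2$. The second condition holds, for example, if the record has $r$ bits. Keys may be arbitrarily long. Anything the owner keeps that depends on the task or the model belongs to the record, including training data and checkpoints.

The *piracy game* with tolerance $\epsilon$ is played against an adversary $\mathcal A$:

1. Sample the task and two independent keys $K,K'\leftarrow\mathtt{KeyGen}()$. Compute $(\hat M,V)\leftarrow\mathtt{Mark}(K)$.
2. Give $\hat M$ and $K'$ to $\mathcal A$, who outputs a model $\tilde M$ and a record $V'$.
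3. Run $\mathtt{Judge}$ on $\tilde M$ and the claims $C=(K,V)$ and $C'=(K',V')$, in random order.
4. $\mathcal A$ wins if $\tilde M$ has loss at most $\epsilon N$ and the judge does not name the owner.

The adversary has unlimited computation, and no labeled data unless we say otherwise. This is the alternative to bounded running time mentioned in [1, Section 2.3]. He cannot choose his key, which strengthens our lower bound and is an assumption of our construction. The lower bound also covers interactive disputes in which the owner's messages depend only on his claim, $\tilde M$, fresh coins and the transcript. The pirate can follow such a protocol honestly with $C'$, and its outcome then defines a $\mathtt{Judge}$.

The judge has no oracle for $f$. He therefore cannot perform the check of [1] that the trigger labels are wrong, or fine-tune on trusted data of his own.

## 4 Piracy From Re-Marking

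**Theorem 1.** *Let $0<\epsilon<1$ and $0<\zeta\le1/4$. Put $\alpha=\epsilon\zeta/4$ and $\kappa=64\alpha^{-3}\ln^2(1/\alpha)$. In either setting, for every $(m,r)$-scheme with $0<m\le N/\kappa$, there is an adversary without labeled data who wins the piracy game with probability at least*
$$\max\Big\{\tfrac12-\zeta-\sqrt{\kappa\mu/2},\ \ \tfrac1{16}e^{-4\kappa\mu}\Big\}.$$

The idea is as follows. The pirate repeatedly un-marks the model and re-marks it with a fresh key, each time making the new mark look as worn as the owner's. We show that the judge can tell the two claims apart only to the extent that this step destroyed information about the owner's claim. There are $O(m+r)$ nats to destroy, and the pirate can afford $\Omega(N/m)$ steps. Some step therefore destroys only $O(\mu)$ nats, and he uses his real key in that step.

### 4.1 The Re-Marking Lemma

**Lemma 1.** *Let $\rho$ be a law on $\mathbb R^N$ as in Fact 1. Let $W$ be a random variable that determines a finitely valued claim $C=(K,V)$ and a vector $Y_0\in\mathbb R^N$. Suppose that*
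$$\mathbb E_K\,\mathrm{KL}\big(\mathrm{law}(Y_0\mid K)\,\|\,\rho\big)\le c,\qquad H(V\mid K)\le r .$$
*For every integer $t\ge1$ there is a randomized procedure that receives only $Y_0$ and a key $K'\sim\mathrm{law}(K)$ independent of $W$, and outputs a vector $Z$ and a record $V'$ with the following property. Let $P$ be the law of $(W,Z,C')$, where $C'=(K',V')$. There is another law $Q$ for this triple such that:*

1. *under $Q$, the triples $(Z,C,C')$ and $(Z,C',C)$ have the same law;*
2. *$\mathrm{KL}(Q\|P)\le(c+r)/t$;*
3. *$W$ has the same law under $Q$ and $P$, and $\mathbb E_Q|Z-Y_0|^2\le32tc$.*

*Proof.* We build a Markov chain $W\to Y_0\to U_0\to Y_1\to U_1\to\cdots$ in which every $Y_j$ has the same law $p$ as $Y_0$.

**One step.** Suppose that $Y_j$ has been defined. By data processing,
$$\mathbb E_K\,\mathrm{KL}(\mathrm{law}(Y_j\mid K)\|\rho)=I(K;Y_j)+\mathrm{KL}(p\|\rho)\le I(K;Y_0)+\mathrm{KL}(p\|\rho)\le c .$$
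Apply Fact 1 separately for each value of the key. This gives an auxiliary triple $(\bar K,\bar U,\bar Y)$ such that

- $(\bar K,\bar Y)$ has the law of $(K,Y_j)$;
- $\bar U\sim\rho$ is independent of $\bar K$;
- $\mathbb E|\bar U-\bar Y|^2\le4c$.

Step $j$ has two parts. To *un-mark*, draw $U_j$ from the law of $\bar U$ given $\bar Y=Y_j$. To *re-mark*, take a fresh independent key $K_j$ and draw $Y_{j+1}$ from the law of $\bar Y$ given $(\bar K,\bar U)=(K_j,U_j)$. Neither part uses the owner's key.

We have $(U_j,Y_j)\sim(\bar U,\bar Y)$. Since $U_j\sim\rho$ is independent of $K_j$, we also have $(K_j,U_j,Y_{j+1})\sim(\bar K,\bar U,\bar Y)$. Hence $Y_{j+1}\sim p$, and
$$(K_j,Y_{j+1})\sim(K,Y_j),\qquad (U_j,Y_{j+1})\sim(U_j,Y_j),\qquad \mathbb E|U_j-Y_j|^2\le4c.\tag{1}$$

**Accumulated distortion.** We claim that
$$\Delta_j:=\mathbb E|Y_j-Y_0|^2\le16jc.\tag{2}$$
The triangle inequality would give only a bound quadratic in $j$, which is too weak.

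Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm on square-integrable random vectors. Put
$$h_j(y)=y-\mathbb E[Y_0\mid Y_j=y],\qquad s_j=\|h_j(Y_j)\|^2 .$$
As $Y_j$ and $Y_0$ have the same law, $\Delta_j=2\langle Y_j,h_j(Y_j)\rangle$.

Fix $j$, and abbreviate $Y=Y_j$ and $h=h_j(Y)$. Let $\Pi$ be the orthogonal projection $\mathbb E[\,\cdot\mid U_j]$, and put $x=Y-\Pi Y$ and $w=h-\Pi h$. By (1), $\|x\|^2\le\|Y-U_j\|^2\le4c$.

The Markov property gives $\mathbb E[Y_0\mid U_j]=\Pi(Y-h)$ and $\mathbb E[Y_0\mid Y_{j+1}]=\mathbb E[\Pi(Y-h)\mid Y_{j+1}]$. Since $(U_j,Y_{j+1})\sim(U_j,Y)$, it follows that
$$h_{j+1}(Y)=\mathbb E[\,x+\Pi h\mid Y\,].$$
Both $x$ and $w$ are orthogonal to the range of $\Pi$. Therefore
$$s_{j+1}\le\|x+\Pi h\|^2=\|x\|^2+s_j-\|w\|^2,$$
$$\Delta_{j+1}=2\langle Y,x+\Pi h\rangle=\Delta_j+2\|x\|^2-2\langle x,w\rangle\le\Delta_j+3\|x\|^2+\|w\|^2 .$$
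Adding these shows that $\Delta_j+s_j$ grows by at most $4\|x\|^2\le16c$ per step. It starts at $0$, which proves (2).

**Choosing the step.** Let
$$\eta_j=I(C;Y_j\mid U_j)=I(C;Y_j)-I(C;U_j).$$
Since $I(C;Y_{j+1})\le I(C;U_j)$,
$$\sum_{j=0}^{t-1}\eta_j\le I(C;Y_0)\le I(K;Y_0)+H(V\mid K)\le c+r .$$
Fix $j<t$ with $\eta_j\le(c+r)/t$. This index depends only on the distributions involved.

The procedure runs steps $0,\dots,j-1$ with keys that it samples itself, and step $j$ with $K_j=K'$. It outputs $Z=Y_{j+1}$, and draws $V'$ from the law of $V$ given $(K,Y_j)=(K',Z)$. By (1),
$$(C',Z)\sim(C,Y_j).\tag{3}$$

**The symmetric law.** Write $U=U_j$. We define $P$ and $Q$ on $(W,U,Z,C')$; dropping $U$ afterwards can only decrease their divergence. Let $\Lambda(\cdot\mid y)$ be the law of $C$ given $Y_j=y$, and let $\Gamma(\cdot\mid u)$ be its law given $U=u$.

Under $P$, the variable $W$ is independent of $(Z,C')$ given $U$. So $P$ can be sampled in three stages:

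- draw $(U,Z,C')$;
- draw $C\sim\Gamma(\cdot\mid U)$;
- draw $W$ from its conditional law given $(C,U)$.

Define $Q$ by replacing the second stage with $C\sim\Lambda(\cdot\mid Z)$.

By (3), $C'$ also has law $\Lambda(\cdot\mid Z)$ given $Z$. Under $Q$, the two claims are thus independent and identically distributed given $Z$. This proves item 1.

For item 2, use the chain rule, then $(U,Z)\sim(U,Y_j)$, and then the Markov chain $C\to Y_j\to U$:
$$\mathrm{KL}(Q\|P)=\mathbb E\,\mathrm{KL}\big(\Lambda(\cdot\mid Z)\,\|\,\Gamma(\cdot\mid U)\big)=\mathbb E\,\mathrm{KL}\big(\Lambda(\cdot\mid Y_j)\,\|\,\Gamma(\cdot\mid U)\big)=\eta_j .$$

For item 3, the law of $C$ given $U$ under $Q$ is
$$\mathbb E[\Lambda(\cdot\mid Z)\mid U]=\mathbb E[\Lambda(\cdot\mid Y_j)\mid U]=\Gamma(\cdot\mid U).$$
Hence $(W,U)$ has the same law under $Q$ as under $P$. So does $(U,Z)$, by definition. The triangle inequality through $U$, together with (1) and (2), gives
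$$\big(\mathbb E_Q|Z-Y_0|^2\big)^{1/2}\le\sqrt{4c}+\big(\sqrt{4c}+\sqrt{16jc}\big)=4\sqrt c\,(1+\sqrt j).$$
The square of the right side is at most $32c(1+j)\le32tc$. ∎

### 4.2 Proof of Theorem 1

In each setting the adversary computes a vector $Y_0$ from $\hat M$ and applies Lemma 1. The variable $W$ consists of the task, $C$, $\hat M$ and $Y_0$. We will show that $\mathrm{KL}(Q\|P)\le\kappa\mu$ and that $\tilde M$ has expected loss at most $4\alpha N$ under $Q$. Note that $\alpha\le1/16$ and $m\le\alpha N/2$.

**Tables.** The adversary evaluates $\hat M$ at one uniform point of each cell. This gives a table $A$ with $\mathbb E\,d(A,f)\le m$. He flips each entry independently with probability $\alpha$ to get $A'$. He then sets $Y_{0,i}=A'_i\,|g_i|$, with independent standard Gaussians $g_i$.

The same random map applied to $f$ gives a vector with the standard Gaussian law $\rho$, even conditioned on $K$. For fixed $A$ and $f$, the divergence between the two outputs is
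$$d(A,f)\,(1-2\alpha)\ln\tfrac{1-\alpha}{\alpha}\le d(A,f)\ln(1/\alpha).$$
By joint convexity of divergence, Lemma 1 applies with $c=m\ln(1/\alpha)$.

Take $t=\lfloor\alpha^3N/(32c)\rfloor$. The bound on $m$ gives $t\ge1$, so $t\ge\alpha^3N/(64c)$ and
$$\mathrm{KL}(Q\|P)\le\frac{64\,c(c+r)}{\alpha^3N}\le\kappa\mu .$$

The adversary outputs the table $\tilde M=\mathrm{sign}(Z)$. If $\tilde M_i\ne A'_i$, then $|Y_{0,i}|\le\alpha$ or $|Z_i-Y_{0,i}|>\alpha$. The first event has probability at most $\alpha$. By item 3,
$$\mathbb E_Q\,d(\tilde M,f)\le(m+\alpha N)+\alpha N+32tc/\alpha^2\le4\alpha N .$$

**Weights.** The adversary sets $Y_0=\hat M+\sqrt\alpha\,g$, with $g$ standard Gaussian. Let $\rho$ be the law of $X+\sqrt\alpha\,g$. This vector is a $\sqrt{1+\alpha}$-Lipschitz function of $(G,g)$ and is independent of $K$. For fixed $\hat M$ and $X$, the two Gaussians have divergence $|\hat M-X|^2/(2\alpha)$. By joint convexity we may take $c=m/(2\alpha)$.

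Take $t=\lfloor\alpha N/(64c)\rfloor\ge1$ and output $\tilde M=Z$. Then
$$\mathrm{KL}(Q\|P)\le\frac{128\,c(c+r)}{\alpha N}\le\frac{32\mu}{\alpha^3}\le\kappa\mu,$$
$$\mathbb E_Q|Z-X|^2\le64tc+2(m+\alpha N)\le4\alpha N .$$

**Winning probability.** Add the judge's coins and the order of the claims to both laws; this does not change the divergence. Let $\mathcal E$ be the event that the adversary wins.

By item 1, the judge names the owner with $Q$-probability at most $1/2$. By Markov's inequality, the loss exceeds $\epsilon N$ with $Q$-probability at most $4\alpha/\epsilon=\zeta$. So $Q[\mathcal E]\ge\frac12-\zeta\ge\frac14$.

Pinsker's inequality gives the first bound. For the second, data processing applied to the indicator of $\mathcal E$ gives
$$\kappa\mu\ge Q[\mathcal E]\ln\frac1{P[\mathcal E]}-\ln2\ge\frac14\ln\frac1{P[\mathcal E]}-\ln2 .\qquad∎$$

## 5 A Direct Construction of Priority

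Where two pen strokes cross, the later one lies on top. We make the two marks cross at about $\mu$ cells, most of which the pirate cannot locate.

### 5.1 The Construction

We work with tables. Let $m>0$, $r\ge0$ and $m+r\le N$. Put $a=m/N$ and $b=(m+r)/N$, so that $\mu=abN$.

$\mathtt{KeyGen}()$:

1. Independently make each cell a *trigger* with probability $a$, a *checkpoint* with probability $b-a$, and neither otherwise.
2. Let $T$ be the set of triggers, and $R$ the set of triggers and checkpoints.
3. Draw a uniform label $\ell_i$ for each $i\in T$, and output $(T,R,\ell)$.

$\mathtt{Mark}(K)$:

1. Take the trained table $f$ and overwrite it with $\ell$ on $T$. Call the result $Y$.
2. Output $Y$ as the model, and the values of $Y$ on $R\setminus T$ as the record.

A claim thus asserts a label for each cell of $R$: through the key on $T$, and through the record elsewhere.

$\mathtt{Judge}(\tilde M,C_1,C_2)$:

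1. Let $Z_i$ be the output of $\tilde M$ at a uniform point of cell $i$.
2. For $k=1,2$, let $F_k\subseteq R_k$ be the set of cells where $Z$ differs from the label asserted by $C_k$.
3. Call $C_k$ *admissible* if it is well formed, $|F_k\cap T_k|\le aN/24$ and $|F_k|\le bN/24$.
4. If exactly one claim is admissible, name it. If both are, name the one for which $|F_k\cap T_{3-k}|$ is strictly larger. Otherwise abstain.

When both claims are admissible, the judge names the party whose assertions were *more* damaged at the other party's triggers. This is an $(m,r)$-scheme, since the expected loss is $m/2$ and the record has $r$ bits on average. For $r=0$ it is a plain trigger-set scheme with no record.

### 5.2 Ownership Piracy

**Theorem 2.** *Let $\beta=1/300$, $\epsilon\le\beta$ and $m\le\beta N$. Give the adversary the true label of each cell independently with probability $\beta$, and let him adaptively query up to $\beta(m+r)$ further cells. Against the scheme above, he wins with probability at most $10e^{-\mu/900}$.*

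The owner's triggers are hidden, so the pirate's changes hit them no more often than other cells. But the pirate must write his own labels, and so damages the owner's assertions wherever they cross.

*Proof.* Unprimed sets belong to the owner and primed sets to the adversary. Let $S$ be the set of cells whose true labels the adversary learns. Let the *view* consist of everything he sees, his coins, and the judge's evaluation points. The view determines $S$, $Z$, $F'$ and $J=\{i:Z_i\ne Y_i\}$. The owner asserts $Y$ on $R$, so $F=J\cap R$.

**What the adversary knows.** Call the membership of cell $i$ in $T$ and $R$ its *status*. The triples (status, $f_i$, $Y_i$) are independent across cells, and $Y_i$ is uniform whatever the status. The adversary sees all of $Y$ and adaptively reads entries of $f$. Given the view, the statuses therefore remain independent, and:

- a cell outside $S$ lies in $T$ with probability $a$ and in $R$ with probability $b$;
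- a cell in $S$ lies in $R$ with probability at least $b/2$.

For the second point, $f_i\ne Y_i$ implies $i\in T$, while $\Pr[i\in R\mid f_i=Y_i]\ge b-a/2$.

We now apply Fact 2 ten times. Since $\mu\le aN\le bN\le N$, each application fails with probability at most $e^{-\mu/900}$.

**Revealed cells.** The random sample contributes independent indicators to each of the three counts below. Each newly queried cell lies in $T$ with conditional probability $a$, and in $R$ with conditional probability $b$. There are at most $\beta bN$ such queries. Three applications, with $\lambda=2\beta aN$, $2\beta bN$ and $2\beta\mu$, give
$$|S\cap T|\le4\beta aN,\qquad|S\cap R|\le4\beta bN,\qquad|S\cap T\cap R'|\le4\beta\mu.\tag{4}$$

**The owner is admissible.** We may assume that $\tilde M$ has loss at most $\beta N$, since otherwise the adversary loses. Two applications with $\lambda=\beta N$ give $d(Z,f)\le2\beta N$ and $|T|\le2\beta N$. Hence $|J|\le4\beta N$.

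Condition on any view with $|J|\le4\beta N$. Two more applications give
$$|(J\setminus S)\cap T|\le8\beta aN,\qquad |(J\setminus S)\cap R|\le8\beta bN.$$
With (4), we get $|F\cap T|\le12\beta aN$ and $|F|\le12\beta bN$. Since $12\beta<1/24$, the owner's claim is admissible. He is named unless the adversary's claim is also admissible, which we now assume.

**The owner is damaged at the crossings.** The key $K'$ is independent of $Y$. So the number of $i\in T'$ with $\ell'_i\ne Y_i$ is binomial with mean $aN/2$, and by one application it exceeds $3aN/8$. By admissibility, $Z$ follows $\ell'$ on all but $aN/24$ cells of $T'$. Thus $|J\cap T'|\ge aN/3$.

Given any view with this property, these cells lie in $R$ independently, each with probability at least $b/2$. One application with $\lambda=\mu/6$ gives
$$|F\cap T'|=|J\cap T'\cap R|>\mu/8 .$$

**The adversary is damaged less.** Admissibility gives $|F'|\le bN/24$. Given the view, one application with $\lambda=\mu/24$ gives $|(F'\setminus S)\cap T|\le\mu/12$. Since $F'\subseteq R'$, (4) yields
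$$|F'\cap T|\le\mu/12+4\beta\mu<\mu/8 .$$
So the judge names the owner. ∎

For comparison, take $r=0$ and use only the test $|F\cap T|\le m/24$ to verify a single mark. The steps above that bound $|F\cap T|$ fail with probability $O(e^{-\Omega(m)})$. For a key independent of the model, $|F\cap T|$ is binomial with mean $m/2$, so the test rejects except with probability $e^{-m/64}$. Proving presence therefore needs only $m=O(n)$.

### 5.3 Gaussian Weights

**Theorem 3.** *In the weights setting, let $X$ be standard Gaussian. Let $\beta=1/300$, $\epsilon\le\beta^3/32$, $0<m\le\beta N$ and $m+r\le N$. There is an $(m,r)$-scheme against which every adversary without labeled data wins with probability at most $11e^{-\mu/3600}$.*

*Proof.* Apply the construction, with $m/2$ in place of $m$, to the table $f=\mathrm{sign}(X)$. Leave the magnitudes unchanged, and let the judge read only signs. Each sign changes with probability $m/(4N)$, at an expected cost of $4$, so the expected loss is $m$.

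By Fact 2, at most $\beta N/2$ coordinates have $|X_i|\le\beta/4$, except with probability $e^{-\beta N/12}\le e^{-\mu/3600}$. In that case, any $\tilde M$ with $|\tilde M-X|^2\le\epsilon N$ has at most $\beta N/2+16\epsilon N/\beta^2\le\beta N$ wrong signs.

The magnitudes are independent of the signs and keys, so an adversary in the table game can sample them himself. Theorem 2 now applies, with $(m/2)(m/2+r)/N\ge\mu/4$ in place of $\mu$. ∎

## 6 Conclusion and Future Work

For random tables and standard Gaussian weights, fix a small constant tolerance, and let $m/N$ be small and $m+r\le N$. Once $\mu$ exceeds a large constant, the best achievable failure probability in the piracy game is $\exp(-\Theta(m(m+r)/N))$. The lower bound allows marking from scratch and white-box judges, while the matching construction needs neither.

Three questions remain open. Our attack is not efficient, so computational assumptions might allow cheaper schemes. Our lower bound does not cover a judge with trusted labeled data of his own. Finally, our construction tolerates a constant fraction of random labels but only $O(m+r)$ chosen ones, and we do not know the right trade-off beyond that point.
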